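# KEY SAMPLING GIVES THE QUANTUM VISION TRANSFORMER QUERY BOUND UNDER ITS CONSTANT-OVERHEAD ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quantum vision transformer (QViT) is stated to perform the forward pass and backpropagation of an $l$-layer model on $n$ tokens of dimension $d$ with $\widetilde O(ld^2\,\mathrm{polylog}(n)/(\epsilon\delta^2))$ input queries. Here $\delta$ is the error of each measurement and $\epsilon$ is the arithmetic accuracy. Its analysis treats state-preparation and post-selection overheads as constants. We express this convention as two inequalities and, under them, prove the bound from one concentration inequality and the chain rule. Each attention layer looks only at a random sample of keys, and backpropagation uses one further sample. The algorithm is classical and makes $O(ld\log(ln)/\delta^2)$ input queries. As in the original theorem, the guarantee concerns each measured quantity, not the error accumulated across layers. We also show that the bound is false without an assumption of this kind.

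## 1 INTRODUCTION

Attention compares every token with every other token, so the cost of a transformer (Vaswani et al., 2017) is quadratic in the sequence length. Quantum linear algebra has been proposed as a way around this cost. Guo et al. (2024) used it for single-layer inference, and Kerenidis et al. (2020) controlled the cost of depth in convolutional networks by measuring between layers.

The paper *Measurement Information Multiple-Reuse Allows Deeper Quantum Transformer*, cited below as MIMR, treats both passes of a multi-layer vision transformer. Its Theorem 3.1 is the bound quoted in the abstract. The proof combines quantum arithmetic, digital-analog conversion (QDAC), block-encoding, amplitude estimation and tomography, with separate constructions for each type of layer. A closely related preprint (Xue et al., 2024) displays the success amplitudes of these steps in the bound, and leaves open whether a classical algorithm can reproduce the procedure.

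Sampling tokens is an established idea. It is used in training by Liu et al. (2022) and Cheng et al. (2022). Concentration of sampled attention is proved by Bohbot et al. (2025), who also consider stacked layers, by Chen et al. (2026), and by Boursier & Boyer (2025), who include gradients. Two works are closest to ours. Senge (2026) reports that uniform sampling reproduces the single-layer algorithm of Guo et al. under its normalization, in the spirit of Tang (2019). Li (2026) estimates the output and gradients of one head through softmax means and covariances, as we do, with $\widetilde O(n^{3/2})$ quantum work for all tokens. Neither result gives the multi-layer query bound for both passes.

In this work, we prove that bound under MIMR's constant-overhead convention, using no quantum subroutine. The sampling estimate is standard. Our contribution is to observe that a single sample can serve the whole backward pass. The backward signal then stays on a fixed small set of tokens, and every layer other than attention can be evaluated exactly.

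## 2 SAMPLING IN PLACE OF MEASUREMENT

### 2.1 MOTIVATION: WHAT THE QVIT HAS TO DELIVER

**Model.** The input $X\in\mathbb R^{d\times n}$ has columns $x_0,\dots,x_{n-1}$, and a query returns one entry. The network adds a position embedding and applies $l$ blocks of the form
$$X\leftarrow X+\mathrm{Attn}(\mathrm{Norm}(X)),\qquad X\leftarrow X+\mathrm{FFN}(\mathrm{Norm}(X)).$$
It then computes logits from column $0$, and a cost $C$ from the logits. Every operation except attention acts on each column separately.

Attention is a sum of $h$ heads, with $h$ constant as in MIMR. On input $Z$, one head computes
$$Q=W_qZ,\quad K=W_kZ,\quad V=W_vZ,\quad A=\mathrm{softmax}(K^TQ),\quad Y=WVA.$$
The softmax is column-wise, and $1/\sqrt d$ is absorbed into $W_q$. We write $G$ for the gradient arriving at the output of the layer, and use lower-case letters for columns.

**Checkpoints.** At each attention layer, the QViT measures the output $Y$, the input gradient $\nabla Z$, and the weight gradients. We call these matrices *checkpoints*. A checkpoint $T$ is the exact value, using all $n$ tokens, for the $Z$ and $G$ that the layer actually receives. Tomography approximates $T/\|T\|_F$ entrywise within $\delta$. At the scale of $T$, this gives a *$\delta$-record*, meaning a matrix $\hat T$ with
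$$\|\hat T-T\|_\infty\le\delta\|T\|_F, \tag{1}$$
where $\|\cdot\|_\infty$ is the largest absolute entry. The computation continues from the record.

To *realize* the two passes, as in Algorithms 1 and 2 of MIMR, is to run them with a $\delta$-record at every checkpoint. The QViT also measures the logits and the remaining parameter gradients. We compute those without sampling error.

**Overheads.** Let $\|U\|$ be the spectral norm, let $|U|$ be the largest Euclidean norm of a column, and put $\gamma=\sum_j\|g_j\|$. Each checkpoint has a scale $\Lambda$:
$$
\begin{aligned}
\Lambda(Y)&=\sqrt n\,\|W\|\,|V|, &\Lambda(\nabla W)&=\gamma\,|V|,\\
\Lambda(\nabla W_v)&=\gamma\,\|W\|\,|Z|, &\Lambda(\nabla W_q)&=\gamma\,\|W\|\,|V|\,|K|\,|Z|,\\
\Lambda(\nabla Z)&=\|G\|_F\|W\|\big(\|W_q\|\,|V|\,|K|+\lambda\big),\quad &\Lambda(\nabla W_k)&=\gamma\,\|W\|\,|V|\,|Q|\,|Z|,
\end{aligned}
$$
where $\lambda=\|W_v\|+\|W_k\|\,|V|\,|Q|$. With several heads, $Y$, $\nabla Z$ and their scales are summed over the heads. A checkpoint $T$ is *$\kappa$-regular* if

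- **(R1)** every head of its layer satisfies $A_{ij}\le\kappa/n$ for all $i,j$;
- **(R2)** $\Lambda(T)\le\kappa\|T\|_F$.

These conditions make explicit what MIMR's proof uses. Its Appendix C.3 declares QDAC overheads constant, and its Lemmas D.2 and D.3 charge a constant for post-selection. Our Appendix D derives (R1) and (R2), with $\kappa=O(1)$, from these conventions. It also shows that (R2) cannot be dropped.

### 2.2 KEY SAMPLING

Fix an integer $m\geq1$ and let $b=\lceil n/m\rceil$. Split $\{0,\dots,mb-1\}$ into $m$ consecutive blocks of length $b$. Choose one index uniformly and independently from each block, and discard indices that are at least $n$. We call the resulting set $S$ a *sample*. It is nonempty, has at most $m$ elements, and contains each token with probability $1/b$. If $m\ge n$, it contains every token.

*Attention restricted to $S$* replaces $A$ by
$$\hat A_{ij}=\mathbf 1_{i\in S}\,\frac{e^{k_i^Tq_j}}{\sum_{t\in S}e^{k_t^Tq_j}}=\mathbf 1_{i\in S}\,\frac{A_{ij}}{\sum_{t\in S}A_{tj}}.$$
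Column $j$ of its output depends only on the tokens in $S\cup\{j\}$.

## 3 SAMPLED VISION TRANSFORMER

**Theorem 3.1 (Query complexity of both passes).** *Let $\kappa\ge1$ and $\delta,\beta\in(0,1)$, and set*
$$m=\big\lceil 1152\,\kappa^4\delta^{-2}\ln(40hln/\beta)\big\rceil .$$
*There is a classical randomized algorithm for the forward pass and backpropagation of an $l$-layer vision transformer that makes at most $d((l+1)m+1)$ queries to $X$. With probability at least $1-\beta$, it produces a $\delta$-record at every $\kappa$-regular checkpoint of its run. It evaluates all other operations without sampling error.*

*In particular, under the convention that all checkpoints are $O(1)$-regular, both passes are realized with probability at least $2/3$ using*
$$O\!\left(\frac{ld\log(2ln)}{\delta^2}\right)\subseteq\widetilde O\!\left(\frac{ld^2\,\mathrm{polylog}(n)}{\epsilon\delta^2}\right)$$
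*queries, for any arithmetic accuracy $\epsilon\in(0,1)$.*

**Remark.** A classical randomized algorithm is a quantum algorithm that queries basis states, so this gives Theorem 3.1 of MIMR. As there, we write formulas without rounding. All arithmetic acts on data already read, so $\epsilon$ affects only the word length. Counting queries to the parameters as well adds $O(ld^2)$ for the weights, when the hidden width and the number of classes are $O(d)$, and one position-embedding entry per entry of $X$ read. The total is still within the stated bound.

### 3.1 FORWARD PASS

Draw independent samples $S_0,S_1,\dots,S_l$, and read the columns of $X$ indexed by
$$I=\{0\}\cup S_0\cup S_1\cup\dots\cup S_l.$$
Run the network on these columns, with the attention of block $t$ restricted to $S_t$. Store the activations.

### 3.2 BACKPROPAGATION

Run ordinary backpropagation from the stored activations. At every attention layer, use the derivative of attention restricted to $S_0$. The proof of Theorem 3.1 occupies Appendices A–C.

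## 4 CONCLUSION

Under the constant-overhead convention, the QViT query bound follows from the concentration of softmax averages. The proof also removes the factor $d/\epsilon$ from the number of input queries. Since the algorithm is classical, the polylogarithmic dependence on $n$ in this regime does not require a quantum computer.

## 5 LIMITATIONS

Like the original theorem, ours bounds the error introduced at each checkpoint, and does not bound the distance of the final gradients from those of the exact network. Regularity refers to the activations met in the run, which depend on the earlier records. The cost grows as $\kappa^4$, and we make no claim that $\kappa$ is small for trained models.

## REFERENCES

Anonymous (MIMR). Measurement information multiple-reuse allows deeper quantum transformer. Manuscript.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4), 2001.

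L. Bohbot, C. Letrouit, G. Peyré, and F.-X. Vialard. Token sample complexity of attention. arXiv:2512.10656, 2025.

E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784, 2025.

J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Attention under bounded key-query similarity: space complexity and transformer anisotropy. arXiv:2610.35020, 2026.

F. Cheng et al. Stochastic backpropagation: a memory efficient strategy for training video models. arXiv:2203.16755, 2022.

N. Guo et al. Quantum linear algebra is all you need for transformer architectures. arXiv:2402.16714, 2024.

I. Kerenidis, J. Landman, and A. Prakash. Quantum algorithms for deep convolutional neural networks. *ICLR*, 2020.

X. Li. Quantum search-assisted sampled attention: paid classical access, batched coherent evaluation, and complexity bounds. arXiv:2612.38629, 2026.

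Y. Liu et al. PatchDropout: economizing vision transformers using patch dropout. arXiv:2208.07220, 2022.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

S. Senge. LAIF: autoresearch for the rest of us. arXiv:2612.01141, Section 10.30.50, 2026.

E. Tang. A quantum-inspired classical algorithm for recommendation systems. *STOC*, 2019.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

C. Xue et al. End-to-end quantum vision transformer: towards practical quantum speedup in large-scale models. arXiv:2402.18940, early version, 2024.

## A BASICS OF SAMPLING

We use Hoeffding's inequality for vectors (Pinelis, 1994, Theorem 3.5). If $\xi_1,\dots,\xi_m$ are independent mean-zero vectors in a Euclidean space and $\|\xi_t\|\le c$, then
$$\Pr\Big[\big\|\textstyle\sum_t\xi_t\big\|\ge r\Big]\le2e^{-r^2/(2mc^2)}.$$
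In Appendices A and B, assume that $m<n$, $0<\eta\le1$ and $m\ge128\kappa^2/\eta^2$. Put $\rho=e^{-m\eta^2/(128\kappa^2)}$.

**Lemma A.1.** *Let $p$ be a probability vector with all $p_i\le\kappa/n$, and let $\hat p$ be its renormalized restriction to a sample $S$. Fix vectors $f_i$ with $\|f_i\|\le1$. With probability at least $1-4\rho$,*
$$\Big\|\sum_i(\hat p_i-p_i)f_i\Big\|\le\eta\qquad\text{and}\qquad\max_i\hat p_i\le\frac{4\kappa}m .$$

**Proof.** Let $N=b\sum_{i\in S}p_if_i$ and $w=b\sum_{i\in S}p_i$. Their means are $\bar f=\sum_ip_if_i$ and $1$. Each is a sum of $m$ independent terms, one per block, of norm at most $b\kappa/n\le2\kappa/m$. Apply Hoeffding's inequality with $c=4\kappa/m$ and $r=\eta/2$. Except with probability $4\rho$, both $\|N-\bar f\|$ and $|w-1|$ are at most $\eta/2$.

The vector $\hat f=N/w=\sum_i\hat p_if_i$ has norm at most $1$, so
$$\|\hat f-\bar f\|=\|(1-w)\hat f+(N-\bar f)\|\le\eta.$$
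Also $w\ge1/2$, so $\hat p_i\le bp_i/w\le4\kappa/m$. ∎

## B ERROR OF ONE ATTENTION HEAD

For $U\in\{Z,K,V\}$, define
$$\mu_j(U)=\sum_iA_{ij}u_i,\qquad \Sigma_j(U)=\sum_iA_{ij}u_iv_i^T-\mu_j(U)\mu_j(V)^T .$$
The output of the head is $y_j=W\mu_j(V)$.

Put $r_j=W^Tg_j$. The derivative of $\sum_j\langle g_j,y_j\rangle$ with respect to the score $k_i^Tq_j$ is $D_{ij}=A_{ij}\langle v_i-\mu_j(V),r_j\rangle$. Since $\sum_iD_{ij}u_i=\Sigma_j(U)r_j$, the chain rule gives
$$
\begin{aligned}
\nabla W&=\sum_jg_j\,\mu_j(V)^T, &\nabla W_v&=\sum_jr_j\,\mu_j(Z)^T,\\
\nabla W_q&=\sum_j\Sigma_j(K)r_j\,z_j^T,\qquad &\nabla W_k&=\sum_jq_j\,(\Sigma_j(Z)r_j)^T,
\end{aligned}\tag{2}
$$
and
$$\nabla z_i=W_q^T\Sigma_i(K)r_i+\sum_jA_{ij}\Big(W_v^Tr_j+\langle v_i-\mu_j(V),r_j\rangle\,W_k^Tq_j\Big).\tag{3}$$
Restricted attention obeys the same formulas with $\hat A$ in place of $A$. We mark its quantities with hats.

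**Lemma B.1.** *Fix $Z$ and a head with all $A_{ij}\le\kappa/n$. With probability at least $1-20n\rho$ over $S$, the following holds simultaneously for all $G$ with at most $m+1$ nonzero columns: each of the six checkpoints satisfies $\|\hat T-T\|_\infty\le3\eta\Lambda(T)$.*

**Proof.** Apply Lemma A.1 to each column of $A$ and each of the five families $z_i,\ k_i,\ v_i,\ z_iv_i^T,\ k_iv_i^T$, suitably rescaled. Except with probability $20n\rho$, for all $i,j$,
$$
\begin{gathered}
\hat A_{ij}\le4\kappa/m,\qquad \|\hat\mu_j(U)-\mu_j(U)\|\le\eta|U|\quad(U=Z,K,V),\\
\|\hat\Sigma_j(U)-\Sigma_j(U)\|_F\le3\eta|U||V|\quad(U=Z,K).
\end{gathered}\tag{4}
$$
In the last bound, one $\eta$ comes from the second moment and two come from the product of means. This event does not involve $G$.

Substitute (4) into $y_j=W\mu_j(V)$ and into (2), and use $\sum_j\|r_j\|\le\|W\|\gamma$. This gives $\|\hat T-T\|_F\le3\eta\Lambda(T)$ for $Y$ and for the four weight gradients.

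It remains to treat (3). By (4), its first term changes by at most
$$3\eta\,\|G\|_F\|W\|\,\|W_q\|\,|V|\,|K|.$$
In its second term, the bracket has norm at most $2\lambda\|W\|\|g_j\|$, with or without hats. We have $A_{ij}+\hat A_{ij}\le5\kappa/m$, and $\gamma\le\sqrt{2m}\,\|G\|_F$ by Cauchy–Schwarz. The second term therefore changes by at most
$$\frac{5\kappa}{m}\cdot2\lambda\|W\|\cdot\sqrt{2m}\,\|G\|_F\le\frac54\,\eta\,\|G\|_F\|W\|\lambda .$$
Adding the two bounds gives $\|\widehat{\nabla z_i}-\nabla z_i\|\le3\eta\Lambda(\nabla Z)$ for every $i$. ∎

## C PROOF OF THEOREM 3.1

**Proof.** If $m\ge n$, the algorithm is exact. Otherwise take $\eta=\delta/(3\kappa)$. The choice of $m$ gives $m\ge128\kappa^2/\eta^2$ and $40hln\rho\le\beta$.

*1. Forward pass.* Restricting block $t$ to $S_t$ defines activations on all $n$ columns. Since $I$ contains every $S_t$, the columns in $I$ depend only on the columns of $X$ in $I$. The algorithm thus evaluates them, and hence the logits, with $d|I|\le d((l+1)m+1)$ queries. Any other column can be evaluated on demand with $d$ further queries.

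*2. Backpropagation.* The backward signal starts on column $0$. Column-wise layers and residual additions keep zero columns zero. In the hatted form of (3), column $i$ vanishes if $g_i=0$ and $i\notin S_0$. By induction, the signal is always supported on $S_0\cup\{0\}$, a subset of $I$ with at most $m+1$ elements.

All sums in the hatted forms of (2) and (3) therefore involve only stored activations. The same holds for the sums over tokens that give the other parameter gradients, and the position-embedding gradient is the final signal itself. No further query is needed.

*3. Accuracy.* The input $Z$ of the attention in block $t$ depends only on $S_1,\dots,S_{t-1}$, so it is independent of both $S_t$ and $S_0$. Condition on $Z$. If the layer satisfies (R1), apply Lemma B.1 to each head, once with $S_t$ and once with $S_0$. The signal $G$ depends on $S_0$, but the lemma holds for all $G$ with at most $m+1$ nonzero columns at once.

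There are at most $2hl$ applications, so all succeed except with probability $40hln\rho\le\beta$. On that event, summing over heads where needed, every $\kappa$-regular checkpoint satisfies
$$\|\hat T-T\|_\infty\le3\eta\Lambda(T)\le3\eta\kappa\|T\|_F=\delta\|T\|_F .$$
This is (1). ∎

## D THE CONSTANT-OVERHEAD ASSUMPTIONS

This appendix is not used in the proof of Theorem 3.1. It compares our hypotheses with those of MIMR. The *overhead* of a step is the reciprocal of its success amplitude.

### D.1 CONSTANT QDAC OVERHEAD IMPLIES (R1)

Let $a_{ij}=e^{k_i^Tq_j}$ and $s=\sum_{i,j}a_{ij}$. Lemma D.1 of MIMR prepares $A$ by two conversions. Suppose each has overhead at most $\kappa_0$.

The first turns the uniform state into the state with amplitudes $\sqrt{a_{ij}/s}$. Hence $\max\sqrt{a_{ij}}\le\kappa_0\sqrt s/n$.

The second multiplies these amplitudes by $f_{ij}/\max f$, where $f_{ij}=A_{ij}/\sqrt{a_{ij}}$. Its success amplitude is $\|A\|_F/(\sqrt s\max f)$, so $\max f\le\kappa_0\|A\|_F/\sqrt s$.

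Multiplying the two bounds gives $\max A_{ij}\le\kappa_0^2\|A\|_F/n$. Since $\|A\|_F^2\le n\max A_{ij}$, we obtain $\max A_{ij}\le\kappa_0^4/n$.

### D.2 CONSTANT POST-SELECTION OVERHEAD IMPLIES (R2)

MIMR prepares each checkpoint by multiplying encoded factors. It only sketches the backward circuits, and we take their factors from its Eqs. (33)–(41). Let $J$ be the Jacobian of the column-wise softmax, so that $D=J(V^TW^TG)$. The products are
$$
\begin{gathered}
Y=WVA,\qquad \nabla W=GA^TV^T,\qquad \nabla W_v=W^TGA^TZ^T,\\
\nabla W_q=KDZ^T,\qquad \nabla W_k=QD^TZ^T,\\
\nabla Z=W_v^TW^TGA^T+W_q^TKD+W_k^TQD^T .
\end{gathered}
$$
The overhead of preparing $T$ is $\alpha/\|T\|_F$, where $\alpha$ is the product of the normalizations of the factors, summed over the terms. These normalizations have the following lower bounds.

- A weight matrix contributes at least its spectral norm, and $A$ contributes at least $\|A\|\ge1$.
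- Each $U\in\{Z,Q,K,V\}$ contributes $\|U\|_F$ (MIMR, Lemma C.5). This is $\Omega(\sqrt n\,|U|)$, because the QDAC in that encoding has overhead $\sqrt n\,|U|/\|U\|_F$.
- $G$ contributes $\|G\|_F\ge\gamma/\sqrt n$.
- $J$ contributes at least $1/(2n)$ when $n\ge2\kappa$. Indeed, by (R1), each $n\times n$ block $\mathrm{diag}(p)-pp^T$ has trace at least $1-\kappa/n$. For $n<2\kappa$, our algorithm is exact.

Multiplying these bounds gives $\alpha=\Omega(\Lambda(T))$ in all six cases. Constant overhead therefore implies (R2).

MIMR also treats the QDAC overhead of encoding $G$ as constant. In the last block, $G$ has a single nonzero column and that overhead is $\sqrt n$. Our proof does not need this assumption.

### D.3 (R2) CANNOT BE DROPPED

**Proposition D.1.** *Let $l=h=1$, $d=2$ and $\delta\le1/2$. A quantum algorithm that produces $\delta$-records with probability at least $2/3$ on all instances satisfying (R1) with $\kappa=1$ needs $\Omega(n)$ queries to $X$.*

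**Proof.** Let $n$ be odd and $x_i=\sigma_i(1,-1)^T$ with $\sigma_i\in\{\pm1\}$. These columns are fixed by Norm. Set $W_v=\mathrm{Id}$, and set $W$, $W_q$, $W_k$, the position embedding and the FFN parameters to zero. Let the logits be column $0$, and let $C$ be the first logit.

Then $A_{ij}=1/n$, and the only nonzero column of $G$ is $g_0=(1,0)^T$. With $\bar\sigma=\frac1n\sum_i\sigma_i\ne0$, formula (2) gives
$$\nabla W=\bar\sigma\begin{pmatrix}1&-1\\0&0\end{pmatrix}.$$
A $\delta$-record has entrywise error at most $\sqrt2\,\delta|\bar\sigma|<|\bar\sigma|$, so it reveals the sign of $\bar\sigma$. Computing the majority of $n$ bits with bounded error requires $\Omega(n)$ quantum queries (Beals et al., 2001). ∎
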